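# SHARP PARAMETER BOUND FOR THE GENERAL MODULUS-BASED MATRIX SPLITTING METHOD ON A CLASS OF SYMMETRIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Wu and Li [J. Appl. Anal. Comput. 15 (2025) 951–957] lowered the bound on the parameter matrix $\Omega$ of the general modulus-based matrix splitting (GMMS) method. Their examples use symmetric matrices $A=D-L-L^T$ and the triangular splitting $M=D-2L$. We determine how far the bound can be lowered for this splitting. Let $0<\ell\le\sqrt3/4$ and $\Omega=\omega D$. The method converges globally for all symmetric matrices, of all orders, with positive diagonal and $\|D^{-1/2}LD^{-1/2}\|_2<\ell$ if and only if $\omega\ge(1-\sqrt{1-4\ell^2})/4$. This bound is quadratic in $\ell$, whereas the earlier one is at least linear. Below it we construct periodic orbits, with $H$-splittings of $H_+$-matrices when $\ell\le1/4$. For the tridiagonal example of Liu, Wu and Li, the bound on a scalar parameter falls from $3$ to $1-\sqrt3/2\approx0.134$.

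**Keywords** Linear complementarity problems, GMMS method, sharp convergence bound, periodic orbits.

**MSC(2010)** 65F10, 90C33.

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with
$$w:=Az+q\ge0,\quad z\ge0,\quad z^Tw=0. \tag{1.1}$$
The GMMS method of Li [7], which extends the method of Bai [1], uses two positive diagonal matrices $\Omega_1,\Omega_2$ and a splitting $A\Omega_1=M_{\Omega_1}-N_{\Omega_1}$. Take $\Omega_1x$ as the unknown and put $\Omega=\Omega_2\Omega_1^{-1}$, $M=M_{\Omega_1}\Omega_1^{-1}$ and $N=N_{\Omega_1}\Omega_1^{-1}$. Without loss of generality, the method then has the following form.

**Method 1.1.** [1, 7] Let $A=M-N$, and let $\Omega$ be a positive diagonal matrix with $\Omega+M$ nonsingular. Starting from $x^{(0)}\in\mathbb R^n$, solve
$$(\Omega+M)x^{(k+1)}=Nx^{(k)}+(\Omega-A)|x^{(k)}|-q,\quad k=0,1,2,\dots, \tag{1.2}$$
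and put $z^{(k)}=|x^{(k)}|+x^{(k)}$.

We use the following notation. Absolute values and inequalities are entrywise, $x_\pm=(|x|\pm x)/2$, and $e=(1,\dots,1)^T$. The symbols $\|\cdot\|$, $\|\cdot\|_F$, $\rho(\cdot)$ and $(\cdot)^H$ denote the Euclidean (spectral) norm, the Frobenius norm, the spectral radius and the conjugate transpose. The diagonal part of $A$ is $D$, and $\langle A\rangle=|D|-|A-D|$. The matrix $A$ is an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix [2]. A splitting is an $H$-splitting if $\langle M\rangle-|N|$ is a nonsingular $M$-matrix.

If $A$ is an $H_+$-matrix or is positive definite, then (1.1) has a unique solution $(z^*,w^*)$ [3], and $x^*=\frac12(z^*-\Omega^{-1}w^*)$ is a fixed point of (1.2). We call Method 1.1 *convergent* if $z^{(k)}\to z^*$ for every $q$ and every $x^{(0)}$.

Convergence conditions for $H_+$-matrices were given in [1, 7, 14], and the choice of parameters with $\Omega\ge D$ was studied in [4]. A scheme based on skew-Hermitian triangular splittings appears in [13], and [5] is a recent survey. The closest earlier result is the following theorem of Liu, Wu and Li.

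**Theorem 1.1.** [8] *Let $A=M-N$ be an $H$-splitting of an $H_+$-matrix, and let the positive diagonal matrix $V$ make $(\langle M\rangle-|N|)V$ strictly diagonally dominant. Then Method 1.1 is convergent provided that*
$$\Omega e>De-\tfrac12V^{-1}(\langle A\rangle+\langle M\rangle-|N|)Ve. \tag{1.3}$$

This improves on [7] only when $\langle M\rangle-|N|\ne\langle A\rangle$. Both examples in [8] achieve this in the same way. They take
$$A=D-L-L^T,\qquad M=D-2L,\qquad N=L^T-L, \tag{1.4}$$
with $L$ strictly lower triangular, so that $N$ is skew-symmetric.

For a symmetric $A$ with positive diagonal, put $\nu(A)=\|D^{-1/2}LD^{-1/2}\|$. For $0<\ell\le1/2$, let $\mathcal S_\ell$ be the set of these matrices, of all orders, with $\nu(A)<\ell$. They are all positive definite. For (1.4) and $\Omega=\omega D$, condition (1.3) forces, whatever $V$ is,
$$\omega>\rho\big(D^{-1}(2|L|+|L|^T)\big)\ge\|D^{-1/2}(|L|+|L|^T)D^{-1/2}\|\ge\nu(A). \tag{1.5}$$

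Our aim is to show that, for $\ell\le\sqrt3/4$, the best possible bound on $\omega$ for (1.4) over $\mathcal S_\ell$ is
$$\omega_*(\ell)=\frac{1-\sqrt{1-4\ell^2}}4=\frac{\ell^2}2+O(\ell^4), \tag{1.6}$$
the smaller root of $2\omega(1-2\omega)=\ell^2$. We also show that for $M=D-\beta L$ the best bound is $|2-\beta|\ell+O(\ell^2)$ as $\ell\to0$. Thus (1.4) is the only splitting in this family with a quadratic bound.

The convergence proof borrows two tools from control theory: the multipliers of Zames and Falb [12], in discrete form [11], and the homotopy argument of Megretski and Rantzer [9]. Such multipliers were applied to optimization algorithms in [6].

## 2. Main results

Put
$$p_k=x^{(k)}_+-x^*_+,\quad m_k=x^{(k)}_--x^*_-,\quad y_k=p_{k+1}-m_{k+1}+m_k,\quad g_k=y_k-p_k-2m_k.$$
Then $x^{(k)}-x^*=p_k-m_k$ and $|x^{(k)}|-|x^*|=p_k+m_k$. Subtracting the fixed point equation from (1.2) gives
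$$\Omega g_k+My_k+(A-N)p_k=0. \tag{2.1}$$
Let $\circ$ denote the entrywise product, and put $a_k=x^*_+\circ x^{(k)}_-\ge0$ and $b_k=x^*_-\circ x^{(k)}_+\ge0$. For arbitrary vectors $x^*$ and $x^{(k)}$,
$$p_j\circ m_k=x_+^{(j)}\circ x_-^{(k)}-a_k-b_j\ge-a_k-b_j,\quad\text{with equality if }j=k. \tag{2.2}$$
The usual estimate $\big||x|-|x^*|\big|\le|x-x^*|$ amounts to $p_k\circ m_k\le0$. We shall also use (2.2) with $j\ne k$.

We begin with a criterion for arbitrary splittings.

**Theorem 2.1.** *Let $A=M-N$ be an $H_+$-matrix or positive definite, let $\Omega+M$ be nonsingular, and put $B=A-N-D$. Suppose that there is a positive diagonal matrix $\Theta$ with $\Theta\le\Omega$ and $3\Theta\le D$ for which*
$$4\Theta+2(N+N^T)-B(D-\Theta)^{-1}B^T \tag{2.3}$$
*is positive definite. Then Method 1.1 is convergent, at a linear rate.*

**Proof.** Put $u_k=y_k+p_k$. Multiplying (2.1) by $y_k^T$ gives
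$$y_k^TDu_k+y_k^T\Omega g_k+2y_k^TNy_k+y_k^TBu_k=0. \tag{2.4}$$
Fix one coordinate, and let $d,\omega,\theta$ be the corresponding entries of $D,\Omega,\Theta$. Omit the index $k$, and mark the index $k+1$ by a prime. Expansion gives
$$\begin{aligned}dyu+\theta yg-2\theta y^2-\tfrac{d-\theta}2u^2={}&\tfrac{d-\theta}2(p'^2-p^2)+\theta(m'^2-m^2)+\tfrac{d-3\theta}2(m'-m)^2\\&+(d-3\theta)p'(m-m')-2\theta p'm'\end{aligned}$$
and
$$yg=\tfrac12(p'^2-p^2)+m'^2-m^2+\tfrac12(p'-p)^2+(pm'-pm-2p'm').$$
By (2.2), we have $p'(m-m')\ge a'-a$, $p'm'\le0$ and $pm'-pm-2p'm'\ge0$.

Add $\omega-\theta$ times the second identity to the first, sum over the coordinates, and use (2.4). This yields $\mathcal E_{k+1}\le\mathcal E_k-Q(y_k,u_k)$, where
$$\begin{aligned}\mathcal E_k&=\tfrac12p_k^T(D+\Omega-2\Theta)p_k+m_k^T\Omega m_k+e^T(D-3\Theta)a_k,\\ Q(y,u)&=2y^T(\Theta+N)y+y^TBu+\tfrac12u^T(D-\Theta)u.\end{aligned}$$
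The form $Q$ is positive definite by (2.3). By (2.1), both $p_k$ and $m_k$ are linear functions of $(y_k,u_k)$, and (2.2) gives $a_k\le|p_k\circ m_k|$. Hence $Q(y_k,u_k)\ge c\,\mathcal E_k$ for some $c>0$. So $\mathcal E_k$, $p_k$ and $m_k$ tend to zero geometrically. □

The sharp bound requires four lemmas, two for convergence and two for the counterexamples.

For a square summable sequence $(p_k)_{k\in\mathbb Z}$, write $\hat p(\lambda)=\sum_kp_k\lambda^{-k}$ for $|\lambda|=1$. Integrals are taken over the unit circle with normalized arc length. Call $\Phi(\lambda)=\sum_{j\in\mathbb Z}\phi_j\lambda^j$ *admissible* if its coefficients are real and absolutely summable, $\phi_j\le0$ for $j\ne0$, and $\Phi(1)\ge0$. The first lemma is a special case of the Zames–Falb inequality.

**Lemma 2.1.** [11, 12] *If $(x^{(k)}-x^*)_{k\in\mathbb Z}$ is any square summable sequence and $\Phi$ is admissible, then $\int\Phi\,\hat m^H\hat p\le0$.*

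**Proof.** Put $c_j=\sum_km_k^Tp_{k+j}$. By (2.2), $c_0=-\sum_ke^T(a_k+b_k)\le0$ and $c_j\ge c_0$. By Parseval's identity, the integral equals $\sum_j\phi_jc_j\le\Phi(1)c_0\le0$. □

**Lemma 2.2.** *Let $0<\omega<1/4$, $\tau=\min\{2\omega,1/4\}$, $\xi=\omega/\tau$ and $\gamma=(1-\tau)/(2\xi)$. For $|\lambda|=1$, put*
$$\alpha=\tfrac{1+\xi}2-\tfrac{1-\xi}2\bar\lambda,\qquad h=1-\tau-(1-3\omega)\lambda+(\tau-\omega)\lambda^2.$$

*(a) For $p,m\in\mathbb C^n$, let $y=\lambda p+(1-\lambda)m$, $g=y-p-2m$ and $u=\alpha y+\bar\alpha p$. Then*
$$\operatorname{Re}\big[(\alpha y)^H(y+p+\omega g)\big]-2\omega\|y\|^2-\gamma\|u\|^2\ge-\operatorname{Re}(\alpha h\,m^Hp). \tag{2.5}$$

*(b) There is a continuous function $W>0$ on the unit circle such that $W\alpha h$ is admissible.*

**Proof.** We have
$$g=(\lambda-1)p-(\lambda+1)m,\qquad u=\xi(1+\lambda)p+\alpha(1-\lambda)m,$$
and $\operatorname{Re}[(\alpha y)^H(y+p)]=\operatorname{Re}(y^Hu)$. So the left side of (2.5) equals
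$$R_0\|p\|^2+R_1|1-\lambda|^2\|m\|^2+\operatorname{Re}(X\,m^Hp),$$
where
$$\begin{aligned}R_0&=(1+\operatorname{Re}\lambda)(\xi-\omega-2\gamma\xi^2),\\ R_1&=\operatorname{Re}\alpha-\tfrac12\omega(1-\xi)(1+\operatorname{Re}\lambda)-2\omega-\gamma|\alpha|^2,\\ X&=\big(\xi-(1-\tau)\bar\alpha\big)(\lambda-\bar\lambda)+(\bar\alpha-4\omega)(\lambda-1)+\omega\bar\alpha(\lambda-2+\bar\lambda)-\omega\alpha(1+\lambda).\end{aligned}$$
Since $\omega=\tau\xi$, we get $R_0=0$, and comparing the coefficients of $\bar\lambda,1,\lambda,\lambda^2$ gives $X=-\alpha h$.

The function $R_1$ is affine in $\operatorname{Re}\lambda$, so (a) follows once $R_1(\pm1)\ge0$. In (b), the sign condition at $\lambda=1$ is automatic, because $\alpha(1)h(1)=2\omega\xi>0$. There are two cases.

**Case (I).** Let $\omega\le1/8$. Then $\tau=2\omega$ and $\xi=1/2$, so $R_1(-1)=0$ and $R_1(1)=(1-8\omega)/4\ge0$. With $W=\frac34|\alpha|^{-2}$,
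$$W\alpha h=\frac{h}{1-\lambda/3}=1-2\omega-\frac{2-7\omega}3\lambda-(2-16\omega)\sum_{j\ge2}3^{-j}\lambda^j,$$
which is admissible.

**Case (II).** Let $\omega>1/8$. Then $\tau=1/4$ and $\xi=4\omega\in(1/2,1)$, so
$$R_1(-1)=\frac{(2\xi-1)(3-2\xi)}{8\xi}>0,\qquad R_1(1)=\frac{\xi(2\xi-1)}8>0.$$
Put $r=(1-\xi)/(1+\xi)$, $\delta=\xi r$ and $c=\delta(\frac13-r)$. Then $0<r<\frac13$, $0<\delta\le\frac16$ and $0<c<r(\frac13-r)\le\frac1{36}$.

Here $h=\frac34(1-\lambda/3)(1-(1-\xi)\lambda)$. Therefore $|\alpha|^{-2}\alpha h$ is a positive constant times
$$G=\Big(1-\frac\lambda3\Big)\Big(1-\frac{\delta\lambda}{1-r\lambda}\Big)=1-\Big(\frac13+\delta\Big)\lambda+c\sum_{j\ge2}r^{j-2}\lambda^j.$$
Let $P=\sum_{j\ne0}(2/3)^{|j|}\lambda^j$. This function is real and at most $4$, so $1-9cP>0$.

Each coefficient of $PG$ is at least the corresponding coefficient of $P\cdot(1-\lambda/2)$. The latter is positive for $j\ne0$, and for $j\ge2$ it equals $\frac19(2/3)^{j-2}\ge\frac19r^{j-2}$. Hence $(1-9cP)G$ is admissible, and we may take $W=(1-9cP)|\alpha|^{-2}$. □

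**Lemma 2.3.** *Suppose that $p,m\in\mathbb R^n$ satisfy $p\ne0$, $p\circ m\le0$ and $(\Omega+N)p=Mm$. Then, for some $q$ and $x^{(0)}$, the sequence $z^{(k)}$ of Method 1.1 has exact period two.*

**Proof.** Put $x^{(0)}=p_+-m_+$ and $x^{(1)}=p_--m_-$. Since $p\circ m\le0$,
$$x^{(0)}-x^{(1)}=p-m,\qquad |x^{(0)}|-|x^{(1)}|=p+m.$$
Choose $q$ so that (1.2) maps $x^{(0)}$ to $x^{(1)}$. It then maps $x^{(1)}$ to $x^{(0)}$, because
$$(\Omega+M+N)(p-m)+(\Omega-A)(p+m)=2(\Omega+N)p-2Mm=0.$$
Finally, $z^{(0)}-z^{(1)}=2p\ne0$. □

For $A=I-L-L^T$, $M=I-\beta L$ and $\Omega=\omega I$, the equation in Lemma 2.3 reads
$$Lv+L^Tp=m-\omega p,\qquad v=(1-\beta)p+\beta m. \tag{2.6}$$
The next lemma turns a solution with an arbitrary square matrix into one with a strictly lower triangular matrix of almost the same norm.

**Lemma 2.4.** *Let $L_0$ be a real or complex square matrix, and let $v,p$ be nonzero vectors of matching size over the same field. For $r\ge2$, let $S$ be the lower shift matrix of order $2r$. There is a strictly lower triangular matrix $L_r=\frac r{r-1}S\otimes L_0+E_r$ over that field such that*
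$$L_r(e\otimes v)+L_r^H(e\otimes p)=e\otimes(L_0v+L_0^Hp)$$
*and $\|E_r\|_F\to0$ as $r\to\infty$. In particular, $\|L_r\|\to\|L_0\|$.*

**Proof.** The residual
$$f=e\otimes(L_0v+L_0^Hp)-\tfrac r{r-1}\big(Se\otimes L_0v+S^Te\otimes L_0^Hp\big)$$
has two end blocks of size $O(1)$ and $2r-2$ blocks of size $O(1/r)$. Thus $\|f\|=O(1)$.

Let $f_1,f_2$ be the upper and lower halves of $f$. Their blocks sum to $-\frac r{r-1}L_0^Hp$ and $-\frac r{r-1}L_0v$, respectively. Let $\mathbf v,\mathbf p$ consist of $r$ copies of $v,p$. It follows that $f_1^H\mathbf v=\mathbf p^Hf_2=:\chi$.

The equations $Y\mathbf v=f_2$ and $Y^H\mathbf p=f_1$ therefore have the standard common solution (cf. [10])
$$Y=\frac{f_2\mathbf v^H}{\|\mathbf v\|^2}+\frac{\mathbf pf_1^H}{\|\mathbf p\|^2}-\frac{\chi\,\mathbf p\mathbf v^H}{\|\mathbf p\|^2\|\mathbf v\|^2},$$
and $\|Y\|_F=O(r^{-1/2})$. Take $E_r=\begin{bmatrix}0&0\\Y&0\end{bmatrix}$. □

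We can now prove the main result.

**Theorem 2.2.** *Let $0<\ell\le\sqrt3/4$ and $\omega>0$. Method 1.1, with the splitting (1.4) and $\Omega=\omega D$, is convergent for every $A\in\mathcal S_\ell$ if and only if*
$$\omega\ge\omega_*(\ell)=\frac{1-\sqrt{1-4\ell^2}}4. \tag{2.7}$$
*Under (2.7), the convergence is linear. If (2.7) fails, then $z^{(k)}$ has exact period two for some $A\in\mathcal S_\ell$, $q$ and $x^{(0)}$. When $\ell\le1/4$, this $A$ can be chosen to be an $H_+$-matrix for which (1.4) is an $H$-splitting.*

**Proof.** Taking $D^{1/2}x$ as the unknown and multiplying (1.2) by $D^{-1/2}$, we may assume that $D=I$.

**Case (I).** Let $\omega\ge\omega_*(\ell)$ and $\nu=\|L\|<\ell$. If $\omega\ge1/4$, apply Theorem 2.1 with $\Theta=\frac14I$. The matrix (2.3) is then $I-\frac{16}3L^TL$, which is positive definite.

Now let $\omega<1/4$, and use the notation of Lemma 2.2. By (2.7) and $\ell^2\le3/16$,
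$$\nu^2<\tau(1-\tau)=2\omega\gamma. \tag{2.8}$$
The constants $C_i\ge1$ below depend only on $\omega$ and $\nu$.

Keep $x^*$ fixed. For $t\in[0,1]$, put $M_t=I-2tL$ and define a map $F_t$ by
$$(\omega I+M_t)F_t(\varepsilon)=(\omega I-M_t^T)\big[(x^*+\varepsilon)_+-x^*_+\big]+(\omega I-M_t)\big[(x^*+\varepsilon)_--x^*_-\big].$$
Since $A-N=M^T$, the errors $x^{(k)}-x^*$ of Method 1.1 form an orbit of $F_1$. We have $F_t(0)=0$ and $\|(\omega I+M_t)^{-1}\|\le1/\omega$. Hence
$$\|F_t(\varepsilon)-F_t(\varepsilon')\|\le C_1\|\varepsilon-\varepsilon'\|,\qquad\|F_t(\varepsilon)-F_s(\varepsilon)\|\le C_1|t-s|\,\|\varepsilon\|. \tag{2.9}$$

We first show that every square summable orbit $(\varepsilon_k)_{k\ge0}$ of $F_t$ satisfies
$$\sum_{k\ge0}\|\varepsilon_k\|^2\le C_2\|\varepsilon_0\|^2. \tag{2.10}$$
Put $\varepsilon_k=0$ for $k<0$, and form $p_k,m_k,y_k,g_k$ from $x^{(k)}=x^*+\varepsilon_k$. For all $k\in\mathbb Z$,
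$$y_k+p_k+\omega g_k=2t(Ly_k+L^Tp_k)+f_k, \tag{2.11}$$
where $f_{-1}=(\omega I+M_t)\varepsilon_0$ and $f_k=0$ otherwise. Moreover, $\hat y=\lambda\hat p+(1-\lambda)\hat m$. With $u=\alpha\hat y+\bar\alpha\hat p$, the two terms containing $L$ combine into one:
$$\operatorname{Re}\big[(\alpha\hat y)^H(L\hat y+L^T\hat p)\big]=\operatorname{Re}(u^HL\hat y).$$
Multiply the transform of (2.11) by $(\alpha\hat y)^H$. Using (2.5) and $|\alpha|\le1$, we obtain
$$2\omega\|\hat y\|^2+\gamma\|u\|^2-2\nu\|u\|\|\hat y\|\le\operatorname{Re}(\alpha h\,\hat m^H\hat p)+\|\hat y\|\|\hat f\|.$$

By (2.8), the left side is a positive definite form in $\|\hat y\|$ and $\|u\|$. Multiply by $W$ and integrate. By Lemmas 2.1 and 2.2(b), the first term on the right contributes at most zero. The Cauchy–Schwarz inequality then gives
$$\int(\|\hat y\|^2+\|u\|^2)\le C_3\|\varepsilon_0\|^2.$$
Now $|\alpha|\ge\xi\ge1/2$, and
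$$\bar\alpha\hat p=u-\alpha\hat y,\qquad2\omega\hat m=(\omega I+M_t)\hat y+(M_t^T-\omega I)\hat p-\hat f.$$
Since $\varepsilon_k=p_k-m_k$, Parseval's identity proves (2.10).

Let $\mathcal T$ be the set of $t\in[0,1]$ for which all orbits of $F_t$ are square summable. It contains $0$, because
$$F_0(\varepsilon)=\frac{\omega-1}{\omega+1}\big(|x^*+\varepsilon|-|x^*|\big)$$
is a contraction. Let $t\in\mathcal T$, and fix an integer $J\ge16C_2^2$. Applying (2.10) to the tails of an orbit gives $\|\varepsilon_J\|^2\le C_2\|\varepsilon_k\|^2$ for $0\le k\le J$. Summing over $k$ and using (2.10) again, we get $\|F_t^J(\varepsilon)\|\le\frac14\|\varepsilon\|$ for all $\varepsilon$.

By (2.9),
$$\|F_s^J(\varepsilon)-F_t^J(\varepsilon)\|\le JC_1^J|s-t|\,\|\varepsilon\|.$$
So every $s\in[0,1]$ with $|s-t|\le1/(4JC_1^J)$ satisfies $\|F_s^J(\varepsilon)\|\le\frac12\|\varepsilon\|$, and lies in $\mathcal T$. This step length does not depend on $t$. Hence $1\in\mathcal T$ and $\|F_1^J(\varepsilon)\|\le\frac14\|\varepsilon\|$, which proves linear convergence.

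**Case (II).** Let $\omega<\omega_*(\ell)$. Put $s=\sqrt{2\omega(1-4\omega)}$ and
$$L_0=\begin{bmatrix}-\omega&-s/2\\-s&2\omega\end{bmatrix},\quad p=\begin{bmatrix}s\\0\end{bmatrix},\quad m=\begin{bmatrix}0\\\omega\end{bmatrix},\quad v=2m-p.$$
Then
$$L_0v+L_0^Tp=\begin{bmatrix}0\\2\omega-4\omega^2\end{bmatrix}+\begin{bmatrix}-\omega s\\4\omega^2-\omega\end{bmatrix}=m-\omega p,$$
which is (2.6) with $\beta=2$. The rows of $L_0$ are orthogonal and the second is the longer, so
$$\|L_0\|^2=s^2+4\omega^2=2\omega(1-2\omega)<\ell^2.$$
Take $L=L_r$ from Lemma 2.4 with $r$ large. Then $A=I-L-L^T\in\mathcal S_\ell$. The vectors $e\otimes p$ and $e\otimes m$ satisfy the hypotheses of Lemma 2.3, which gives the periodic orbit.

Finally, let $\ell\le1/4$. Then $\omega<(2-\sqrt3)/8<1/26$. Put $Z=|L_0|+|L_0|^T$. The matrix $I-2Z$ has positive diagonal and determinant $(1-4\omega)(1-26\omega)>0$, so $\rho(Z)<1/2$. If $\zeta>0$ is a Perron vector of $Z$, then
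$$(S\otimes|L_0|+S^T\otimes|L_0|^T)(e\otimes\zeta)\le\rho(Z)(e\otimes\zeta).$$
The matrix on the left is symmetric and nonnegative, so its norm is at most $\rho(Z)$. Hence, for large $r$,
$$\big\||L|+|L|^T\big\|\le\tfrac r{r-1}\rho(Z)+2\|E_r\|_F<\tfrac12.$$
Thus $\langle M\rangle-|N|=I-3|L|-|L|^T$ and $\langle A\rangle=I-|L|-|L|^T$ have positive definite symmetric parts. Their off-diagonal entries are nonpositive, so both are nonsingular $M$-matrices [2]. □

For a single matrix, the two theorems give the following conditions, which involve no scaling matrix $V$.

**Corollary 2.1.** *Let $A$ be symmetric with positive diagonal, and put $\nu=\nu(A)$. Method 1.1 with the splitting (1.4) is convergent in each of these cases:*

*(a) $\nu<\sqrt3/4$ and $\Omega=\omega D$ with $\omega>\omega_*(\nu)$;*

*(b) $\nu<\sqrt2/3$ and $\Omega$ is any diagonal matrix with $\Omega e>2\omega_*(\nu)De$.*

**Proof.** For (a), use Theorem 2.2 with $\ell$ slightly larger than $\nu$. For (b), note that $2\omega_*(\nu)<1/3$, and choose $\theta\in(2\omega_*(\nu),1/3]$ with $\theta D\le\Omega$. Then $\theta(1-\theta)>\nu^2$, so Theorem 2.1 applies with $\Theta=\theta D$. □

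In case (a), $\omega_*(\nu)\le\frac23\nu^2$, whereas (1.3) requires $\omega>\nu$ by (1.5). The next result shows that the quadratic order is peculiar to (1.4) among the splittings $M=D-\beta L$. These include the Jacobi ($\beta=0$) and Gauss–Seidel ($\beta=1$) splittings.

**Theorem 2.3.** *Let $0<\ell\le1/2$, $\beta\in\mathbb R$, $M=D-\beta L$ and $\Omega=\omega D$.*

*(a) If $0<\omega<|2-\beta|\ell$, then Method 1.1 is not convergent for some $A\in\mathcal S_\ell$.*

*(b) If $\theta:=|2-\beta|\ell+\frac38(2+|2-\beta|)^2\ell^2\le\frac13$ and $\omega\ge\theta$, then it is convergent for every $A\in\mathcal S_\ell$.*

**Proof.** Assume again that $D=I$. For (a), take the scalars
$$p=1,\qquad m=-\delta,\qquad L_0=-\frac{\omega+\delta}{2-\beta-\beta\delta}.$$
They solve (2.6), and for small $\delta>0$ we have $v\ne0$ and $|L_0|<\ell$. Apply Lemmas 2.4 and 2.3.

For (b), we have $N+N^T=(2-\beta)(L+L^T)$ and $B=-(2-\beta)L-2L^T$. With $\Theta=\theta I$, the least eigenvalue of (2.3) is at least
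$$4\theta-4|2-\beta|\,\|L\|-\tfrac32(2+|2-\beta|)^2\|L\|^2>0.$$
So Theorem 2.1 applies. □

We close with two examples. The first compares our bounds with earlier criteria, and the second shows that Theorem 2.2 needs a restriction on $\ell$.

**Example 2.1.** The examples of [8] are
$$A=\operatorname{tridiag}(1,4,1),\quad M=\operatorname{tridiag}(2,4,0),\quad N=\operatorname{tridiag}(1,0,-1),$$
for which $\nu(A)=1/4$. Table 1 lists sufficient conditions for $\Omega=\mu I$, the first two as reported in [8]. By Corollary 2.1(b), every diagonal $\Omega$ whose diagonal entries exceed $2-\sqrt3\approx0.268$ also gives convergence.

**Table 1.** Conditions on $\mu$ that guarantee convergence.

| | Li [7] | Liu, Wu and Li [8] | Corollary 2.1(a) |
|---|---|---|---|
| $n=2$ | $\mu>3$ | $\mu>2$ | $\mu>1-\sqrt3/2\approx0.134$ |
| $n\ge3$ | $\mu>4$ | $\mu>3$ | $\mu>1-\sqrt3/2\approx0.134$ |

No criterion that sees the off-diagonal entries of $A$, $M$ and $N$ only through their absolute values can cover any $\mu\le c_n:=2\cos\frac\pi{n+1}$. To see this, keep $M$ and take $\tilde N=\operatorname{tridiag}(1,0,1)$ and $\tilde A=\operatorname{tridiag}(1,4,-1)$. The vector with entries $p_j=(-1)^j\sin\frac{j\pi}{n+1}$ satisfies $\tilde Np=-c_np$, and $M^{-1}p$ has the same signs as $p$. Lemma 2.3 with $m=(\mu-c_n)M^{-1}p$ then gives a periodic orbit for $\tilde A$.

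For positive definite matrices one also has norm tests of the kind used in [1], such as
$$\|(\Omega+M)^{-1}N\|+\|(\Omega+M)^{-1}(\Omega-A)\|<1.$$
This test implies $\|N^Tv\|+\|(\Omega-A)v\|\le\|(\Omega+M^T)v\|$ for all $v\in\mathbb C^n$. Taking $v_j=i^j/\sqrt n$ and letting $n\to\infty$ gives $2+|4-\mu|\le|4+\mu+2i|$. So for each $\mu<4/5$ the test fails when $n$ is large.

Theorem 2.2 is sharp over the class $\mathcal S_\ell$. We do not claim that $1-\sqrt3/2$ is the exact threshold for this particular tridiagonal matrix.

**Example 2.2.** Let $\omega=1/4$ and
$$L_0=\frac1{16}\begin{bmatrix}-4i&-2+4i\\-4i&5-i\end{bmatrix},\quad p=\begin{bmatrix}1\\0\end{bmatrix},\quad m=\begin{bmatrix}0\\1\end{bmatrix}.$$
Put $y=ip+(1-i)m$ and $g=y-p-2m$. Then
$$2(L_0y+L_0^Hp)=\frac14\begin{bmatrix}3+5i\\3-5i\end{bmatrix}=y+p+\omega g,\qquad\|L_0\|=\frac{\sqrt{39+\sqrt{337}}}{16}<0.474.$$
Apply Lemma 2.4 with $v=y$, and identify each complex coordinate with two real ones. For large $r$, this gives a real strictly lower triangular $L$ with $\|L\|<0.474$. For $A=I-L-L^T$, the splitting (1.4) and $\Omega=\frac14I$, the real forms of $p_k=i^k(e\otimes p)$ and $m_k=i^k(e\otimes m)$ satisfy (2.1).

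The vectors $p_k$ and $m_k$ are supported on two fixed complementary sets of coordinates. Let $x^*$ equal $2$ on the first set and $-2$ on the second, and choose $q$ so that $x^*$ is a fixed point. Then $x^{(k)}=x^*+p_k-m_k$ is an orbit of (1.2), and $z^{(k)}$ has exact period four.

Since $\omega_*(\ell)\le1/4$, condition (2.7) is not sufficient for $0.474\le\ell\le1/2$. We have not determined the exact bound for $\ell>\sqrt3/4\approx0.433$.
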